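# Exploration-Free Reinforcement Learning with Vanishing Feature Diversity

Claude

*Autonomous unpublished manuscript*

**Keywords:** exploration-free, linear Bellman completeness, sample splitting, no-regret.

## Summary

The known guarantee for greedy Least-Squares Value Iteration (LSVI) asks every policy to cover the feature space, which excludes hard exploration problems. We show that this requirement can be dropped when rewards are noisy and no observation is used twice.

## Contribution(s)

1. Under linear Bellman completeness, deterministic greedy LSVI on held-out data has regret $\tilde O(d^{3/2}H^4\sqrt K)$ plus a burn-in. The leading term contains no diversity constant. The burn-in is polynomial when the features are in general position and each direction can be reached by *some* policy.
   **Context:** Civitavecchia & Papini (2025) obtain $\tilde O(H^3\sqrt{dK/\lambda_0})$ when *every* policy has feature covariance at least $\lambda_0I$. Unlike them, we need reward noise.
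2. In low-rank MDPs, a variant attains $\sqrt K$ regret with no reachability condition and only polylogarithmic dependence on the magnitude of the diversity.
   **Context:** To our knowledge, earlier diversity-based bounds depend polynomially on this magnitude, even in contextual bandits.

## Abstract

Can a greedy learner solve a hard exploration problem? We study LSVI with ordinary least squares and no bonus, prior, injected noise or internal randomness. We change only the data used by each fit and, during a warm-up, the planning horizon. In a linear Bellman complete MDP with noisy rewards and one default policy whose features are nondegenerate, this learner has regret $\tilde O(d^{3/2}H^4\sqrt K)$ plus a term polylogarithmic in the number of episodes $K$. Here $d$ is the dimension and $H$ is the horizon. The bound is polynomial on combination locks with arbitrarily small feature diversity. Greedy LSVI with full data reuse can suffer linear regret under the same assumptions.

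## 1 INTRODUCTION

A greedy agent takes the action that its current estimate ranks first. Such agents are simple and their decisions are easy to justify, but an early error can make them abandon a good action forever. Bastani et al. (2021) and Kannan et al. (2018) showed that diverse contexts prevent this failure in linear bandits. Civitavecchia & Papini (2025) extended the idea to Markov Decision Processes (MDPs) with linear Bellman completeness, proving a regret bound of $\tilde O(H^3\sqrt{dK/\lambda_0})$ for greedy LSVI.

Their constant $\lambda_0$ lower-bounds the feature covariance of every policy. The bound is therefore useful only if any behavior collects informative data. In a combination lock, the standard example of difficult exploration, $\lambda_0$ is zero or exponentially small.

We show that greedy learning extends to such problems. An ordinary least-squares fit on previously unused data is unbiased, and this has two consequences.

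- In a barely observed direction, the error is large and has random sign. Weaker diversity makes this error larger, and draws the greedy policy toward the missing direction more strongly.
- Once all directions are observed, the estimated optimal value exceeds the true one with constant probability. Either the resulting policy collects new information, or the optimal policy is already well estimated.

The difficulty is that a data set supplies only one draw of its error. Randomized algorithms draw a new perturbation in each episode, whereas each of our draws consumes a share of the data. We prove that, after the warm-up, $\tilde O(dH)$ draws suffice for the whole run.

Here "exploration-free" describes the decision rule: every action maximizes a least-squares estimate computed from real observations. The agent does visit unfamiliar states, and our data schedule is designed so that estimation error leads it there. We make no safety claim.

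Section 2 gives the setting, and Section 3 the algorithm and results. Section 4 proves the main theorem from two lemmas. Section 5 discusses earlier work. The remaining proofs are in the appendices.

## 2 PRELIMINARIES

**Notation.** We write $\|x\|$ for the Euclidean norm, $\|x\|_A^2=x^\top Ax$, and $A^\dagger$ for the pseudoinverse. A centered variable $X$ is $b$-subgaussian if $\mathbb Ee^{tX}\le e^{t^2b^2/2}$ for all $t$. This implies $\mathbb EX^2\le b^2$ and $\mathbb EX^4\le16b^4$. The letter $C$ denotes absolute constants.

### 2.1 Markov Decision Processes

We consider an episodic MDP with a measurable state space, finitely many actions, horizon $H$, kernels $P_h$, mean rewards $r_h\in[0,1]$ and a fixed initial distribution. Policies are deterministic and Markov. Let $J(\pi)$ be the expected return of $\pi$. Fix an optimal policy $\pi^*$, with return $J^*$ and value functions $V^*_h$. The regret $R(K)$ is the sum of $J^*-J(\pi)$ over the policies played in the first $K\ge2$ episodes.

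The learner knows a feature map $\phi(s,a)\in\mathbb R^d$ with $\|\phi\|\le1$. Along a trajectory we write $\phi_h=\phi(s_h,a_h)$, and we set

$$x_h^\pi=\mathbb E_\pi[\phi_h],\qquad \Phi_h^\pi=\mathbb E_\pi[\phi_h\phi_h^\top].$$

### 2.2 Linear Bellman Completeness and Low-Rank MDPs

**Assumption 2.1.** *For every $h$ and $w\in\mathbb R^d$ there is $\mathcal T_hw\in\mathbb R^d$ such that, for all $s,a$,*

$$\langle\phi(s,a),\mathcal T_hw\rangle=r_h(s,a)+\mathbb E_{s'\sim P_h(\cdot|s,a)}\max_{a'}\langle\phi(s',a'),w\rangle .$$

By positive homogeneity, it suffices that this hold for $w$ in a neighborhood of zero, as Civitavecchia & Papini assume. We need no bound on the weights.

The MDP is *low-rank* if $r_h$ is linear in $\phi$ and so is $P_hf$ for every bounded measurable $f$. This covers the linear MDPs of Jin et al. (2023) and implies Assumption 2.1.

## 3 GREEDY LEARNING

### 3.1 Algorithm

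A *buffer* holds a list of transitions $(s,a,y,s')$ for each step $h$, where $y$ is the observed reward. Given a buffer and a planning horizon $\bar h$, the procedure $\mathrm{Fit}(\bar h)$ sets $\hat w_h=0$ for $h>\bar h$. For $h=\bar h,\dots,1$ it computes

$$\Sigma_h=\sum\phi\phi^\top,\qquad \hat w_h=\Sigma_h^\dagger\sum\phi\,\big(y+\hat V_{h+1}(s')\big),$$

where $\hat V_h(s)=\max_a\langle\phi(s,a),\hat w_h\rangle$ and the sums run over the step-$h$ list. It returns the greedy policy and discards the buffer. Ties are broken by a fixed rule that prefers the action of a default policy $\pi_0$. Thus $\pi_0$ is greedy for the zero estimate.

To *deal* a step-$h$ transition to a buffer is to play one episode and store its step-$h$ transition there. Nothing else from that episode is used.

To *monitor* a fitted policy with cap $N$ is to play it until $N$ episodes have passed or the novelty scores

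$$z=\min\Big\{1,\sum_h\|\phi_h\|^2_{\Sigma_h^\dagger}\Big\}$$

of these episodes sum to at least $3\ell$. Here $\ell$ is a logarithmic factor fixed below.

> **Algorithm 1: LSVI on held-out data**
>
> Create $m_0$ empty buffers for each of $H$ warm-up stages, and $T$ for the main rounds.
>
> **Warm-up.** For stage $h=1,\dots,H$ and round $i=0,\dots,m_0$:
> 1. If $i=0$, use $\pi_0$. Otherwise use $\mathrm{Fit}(h)$ on the next buffer.
> 2. Deal $n$ step-$h$ transitions to each unused buffer of this stage, and $Mn$ to every other unused buffer.
>
> **Main rounds.** For $t=1,\dots,T$:
> 1. Let $\pi_t$ be $\mathrm{Fit}(H)$ on the next buffer.
> 2. Monitor $\pi_t$ with cap $n_t=2^{\lceil t/m\rceil}$. Let $\tau_t$ be the number of episodes this takes.
> 3. Using $\pi_t$, deal $\tau_t$ step-$h$ transitions to each unused buffer, for every $h$.

The run stops after $K$ episodes. If the schedule ends earlier, the last policy is repeated.

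### 3.2 Assumptions

**Assumption 3.1 (Noisy rewards).** *The observed reward is $y=r_h(s,a)+\xi$. Given $(h,s,a)$, the noise $\xi$ has a fixed law and is independent of the past and of the next state. It is centered, $1$-subgaussian, and has variance at least $\sigma^2>0$.*

**Assumption 3.2 (Nondegeneracy).** *The matrix $\Phi_h^{\pi_0}$ is nonsingular for every $h$.*

Assumption 3.2 concerns one policy and is only qualitative. Two quantities govern the burn-in:

$$p=\inf_{h,\,\|u\|=1}\mathbb P_{\pi_0}\big(\langle\phi_h,u\rangle\ne0\big),\qquad 
\nu=\inf_{h,\,\|u\|=1}\max\Big\{\|u\|_{\Phi_h^{\pi_0}},\ \max_\pi|\langle x_h^\pi,u\rangle|\Big\}.$$

Both lie in $(0,1]$. If the features have a density under $\pi_0$, then $p=1$, however concentrated that density is. The constant $\nu$ is at least the explorability constant of Zanette et al. (2020b), which measures how well each direction can be reached by some unknown policy.

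The condition of Civitavecchia & Papini gives $p\ge\lambda_0$ and $\nu\ge\sqrt{\lambda_0}$. The gap can be arbitrarily large, as the next example shows.

Take a tabular MDP with $d$ state-action pairs and at least two actions. To *blur* it by $\eta\in(0,1)$, append to the state a uniformly random pair $\omega$, drawn afresh at every step, and set

$$\phi((s,\omega),a)=(1-\eta)\mathbf 1_{(s,a)}+\eta\mathbf 1_\omega .$$

The mean reward and the law of the next $s$ are the corresponding mixtures of those at $(s,a)$ and at $\omega$. The result is a low-rank MDP. Let $\pi_0$ always play one fixed action.

The *combination lock* has two actions and two states, alive and dead, which are equally likely at the start. At each step one secret action keeps an alive agent alive. Every other transition leads to the dead state. Rewards are arbitrary.

**Proposition 3.3.** *In every blurred tabular MDP, $\lambda_{\min}(\Phi_h^{\pi_0})\le\eta^2$, and $\mathbb P_{\pi_0}(\langle\phi_h,u\rangle^2\ge\eta^2/(4d))\ge1/d$ for every unit $u$. The blurred lock has $p\ge1/4$ and $\nu\ge1/6$ for every $0<\eta\le1/(100H)$.*

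### 3.3 Regret of LSVI on Held-Out Data

For a failure probability $\delta\in(0,1)$ and a large absolute constant $C_0$, define

$$\ell=C_0\log\frac{2dHK}{\sigma\nu p\delta},\quad \beta=\sqrt{2d\ell},\quad c=\frac{\sigma^3}{16},\quad \alpha=\frac{c\nu}{\beta},\quad \gamma=\frac{\alpha^2}{32H^2},\quad \Lambda=\Big(\frac{100H^3\beta}{\alpha}\Big)^2 .$$

The parameters of Algorithm 1 are

$$n=\Big\lceil\frac{72\ell}{\alpha^2}+\frac{2(d+\ell)}p\Big\rceil,\quad M=\Big\lceil\frac{4\Lambda}\gamma\Big\rceil,\quad m_0=\Big\lceil\frac{24d\ell}{c^2}\Big\rceil,\quad m=\lceil768dH\ell\rceil,\quad T=m\lceil\log_2K\rceil .$$

Positive lower bounds may replace $\sigma,\nu,p$ throughout.

**Theorem 3.4.** *Under Assumptions 2.1, 3.1 and 3.2, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$R(K)\le \frac{C\,\ell^{7/2}}{\sigma}\,d^{3/2}H^4\sqrt K+\operatorname{poly}\Big(d,H,\frac1\sigma,\frac1\nu,\frac1p,\ell\Big).$$

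Taking $\delta=1/K$ bounds the expected regret. The algorithm only solves least-squares problems and maximizes over actions, so it runs in polynomial time in exact arithmetic.

On the blurred lock with constant $\sigma$, the regret is $\tilde O(H^4\sqrt K+\operatorname{poly}(H))$, **uniformly as $\eta\to0$**. There $\lambda_0\le\eta^2$, so the bound $H^3\sqrt{dK/\lambda_0}$ diverges.

Full data reuse admits no such guarantee, even after a warm start.

**Proposition 3.5.** *There are absolute constants $c_1,N_0>0$ with the following property. Let $N\ge N_0$ and $K\ge4N$. Suppose a learner tries each action $N$ times, then runs greedy LSVI on all past data with a ridge parameter in $[0,1]$. On some instance with $H=1$, $d=2$, $\sigma=1/4$ and $p,\nu\ge1/2$, its expected regret is at least $c_1K/\sqrt N$.*

### 3.4 Low-Rank MDPs without Reachability

In low-rank MDPs, values can be clipped without losing linearity. This lets us remove $\nu$. The variant in Appendix C has no horizon warm-up. It clips values to a loose range and estimates rewards from a fixed part of each buffer. It is still deterministic and greedy, and it uses each transition in at most one fit.

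**Theorem 3.6.** *Consider a low-rank MDP satisfying Assumption 3.1. Suppose that $\mathbb P_{\pi_0}(\langle\phi_h,u\rangle^2\ge\lambda)\ge q$ for all $h$ and all unit $u$, where $\lambda,q\in(0,1]$. With probability at least $1-\delta$, the variant satisfies*

$$R(K)\le\operatorname{poly}\Big(d,H,\frac1\sigma,\log\frac{K}{\lambda q\delta}\Big)\sqrt{K/q}.$$

By Proposition 3.3, this covers every blurred tabular MDP at a cost polylogarithmic in $1/\eta$. The polynomial here and the burn-in of Theorem 3.4 have high degrees, which we have not optimized.

## 4 ANALYSIS

We analyze the entire schedule, continued past episode $K$ if necessary.

**Conditioning.** At the start of a round, let $\mathcal F$ be generated by the previously fitted buffers and the previous monitoring episodes. It determines all earlier policies and all numbers of dealt transitions. Given $\mathcal F$, the transitions in unused buffers are independent, and each has the law induced by the policy that dealt it. To see this, assign an independent random seed to every potential episode, indexed by its round, purpose and position. The seeds belonging to unused buffers do not enter $\mathcal F$.

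**Probability convention.** We say that an event holds *w.h.p.* if it fails with probability at most $CdHe^{-\ell}$. We use $O(1)$ such events per round or pair of rounds, and call their intersection the *good event*. The number of rounds and the maximal schedule length $N_{\max}$ are polynomially bounded in $\ell$ and the argument of its logarithm. For large $C_0$ we therefore have:

- the good event has probability at least $1-\delta$;
- each individual failure probability is at most $c^2/1000$;
- $\ell\ge\max\{4,\log_2(1+N_{\max})\}$.

**Tools.** We use three standard facts.

**(F1)** If $z_i\in[0,1]$ are adapted with conditional means $\bar z_i$, then w.h.p., for all $k$,

$$\tfrac12\sum_{i\le k}\bar z_i-\ell\le\sum_{i\le k}z_i\le2\sum_{i\le k}\bar z_i+\ell .$$

This is Ville's inequality for the supermartingales $\exp\sum(z_i-2\bar z_i)$ and $\exp\sum(\bar z_i/2-z_i)$.

**(F2)** Let $X$ be a sum of independent positive semidefinite $d\times d$ matrices, with $S=\mathbb EX\succ0$. If each random summand is at most $S/(8\ell)$, then $S/2\preceq X\preceq2S$ w.h.p. This is the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Deterministic summands can be split into small pieces and need no bound.

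**(F3)** If $\mathbb EX=0$, $\mathbb EX^2=v^2$ and $\mathbb EX^4\le\kappa v^4$ with $\kappa\ge1$, then $\mathbb P(X\ge v/(4\sqrt\kappa))\ge1/(16\kappa)$. Indeed, Hölder's inequality gives $\mathbb EX_+=\mathbb E|X|/2\ge v/(2\sqrt\kappa)$, while $\mathbb EX_+\le t+v\sqrt{\mathbb P(X\ge t)}$ for $t\ge0$.

For the buffer about to be fitted, put $S_h=8\ell I+\mathbb E[\Sigma_h\mid\mathcal F]$. By (F2), w.h.p.,

$$S_h/2\preceq\Sigma_h+8\ell I\preceq2S_h.\tag{1}$$

Let $\bar z$ be the expected novelty score of the fitted policy, given the fit. The monitored scores sum to at most $3\ell+1$, and to at least $3\ell$ if monitoring stops before the cap. So (F1) gives, w.h.p.,

$$\tau\bar z\le10\ell,\qquad\text{and}\qquad \tau\bar z<\ell\ \Longrightarrow\ \tau\text{ equals the cap}.\tag{2}$$

Call a round *informative* if $\tau\bar z\ge\ell$.

The two lemmas below are proved in Appendices A and B. The first says that the warm-up covers every direction.

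**Lemma 4.1.** *On the good event, every main round has $S_h\succeq4\Lambda I$ and $S_h/4\preceq\Sigma_h\preceq2S_h$ for all $h$.*

The second describes one fresh fit. Write $\hat J=\mathbb E[\hat V_1(s_1)]$, where the expectation is over the initial state only, and let

$$U^2=\sum_h\|x_h^{\pi^*}\|^2_{\Sigma_h^{-1}} .$$

**Lemma 4.2.** *In a main round, condition on $\mathcal F$ and on the state-action pairs in the buffer. Suppose $\Sigma_h\succeq\Lambda I$ for all $h$, and let $\hat\pi$ be the fitted policy. Then:*

1. *w.h.p., $\hat J-J(\hat\pi)\le6H\beta\sqrt{H\bar z}$;*
2. *w.h.p., $J^*-\hat J\le3H\sqrt\ell\,U$;*
3. *with probability at least $1/100$, $\hat J-J^*\ge\sigma U/16$.*

**Proof of Theorem 3.4.** Work on the good event, and index the main rounds by $t$. Every unused buffer receives the same numbers of transitions, so

$$S_{t+1,h}=S_{t,h}+\tau_t\Phi_h^{\pi_t}.$$

Hence $\bar U_t^2=\sum_h\|x_h^{\pi^*}\|^2_{S_{t,h}^{-1}}$ is nonincreasing. Lemma 4.1 gives $\bar U_t/\sqrt2\le U_t\le2\bar U_t$.

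*Few rounds are informative.* In an informative round,

$$\sum_h\operatorname{tr}\big(S_{t,h}^{-1}\tau_t\Phi_h^{\pi_t}\big)\ge\tau_t\bar z_t/4\ge1 .$$

Since $\det(I+X)\ge1+\operatorname{tr}X$ for $X\succeq0$, the product $\prod_h\det S_{t,h}$ at least doubles. Over the whole run it grows by a factor of at most $(1+N_{\max})^{dH}$. So at most $dH\ell$ rounds are informative.

*The optimal policy becomes well estimated.* A *phase* is a group of $m$ rounds with the same cap. Call round $t$ *optimistic* if all $\Sigma_{t,h}\succeq\Lambda I$ and $\hat J_t-J^*\ge\sigma U_t/16$. Whenever all $S_{t,h}\succeq4\Lambda I$, this has probability at least $1/128$ given $\mathcal F$, by (1) and Lemma 4.2(3).

By (F1), each phase has at least $m/256-\ell>dH\ell$ optimistic rounds. One of them is therefore not informative. For that round, (2) and Lemma 4.2(1) give

$$\frac{\sigma U_t}{16}\le\hat J_t-J^*\le\hat J_t-J(\pi_t)\le\varepsilon_t:=6H\beta\sqrt{H\ell/n_t}.$$

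Since $\bar U_t$ is nonincreasing, $U_t\le64\varepsilon_t/\sigma$ in *every* round of the next phase.

*Summation.* Combine this with Lemma 4.2(1)–(2), inequality (2) and $\tau_t\le n_t$:

$$J^*-J(\pi_t)\le\frac{192H\sqrt\ell\,\varepsilon_t}{\sigma}+6H\beta\sqrt{\frac{10H\ell}{\tau_t}}\le\frac{CH^{5/2}d^{1/2}\ell^{3/2}}{\sigma\sqrt{\tau_t}} .$$

The final bound is trivially true in the first phase, where $\tau_t\le2$.

Let $N_t\le HT\tau_t$ be the number of episodes of round $t$ among the first $K$. By Cauchy–Schwarz,

$$\sum_t\frac{N_t}{\sqrt{\tau_t}}\le\sqrt{HT}\sum_t\sqrt{N_t}\le T\sqrt{HK}.$$

As $T\le CdH\ell^2$, this gives the leading term.

The last phase contains a non-informative round, which lasts at least $K$ episodes. So the schedule does not end early. Finally, the warm-up lasts at most $H(m_0+1)(Hm_0+T)Mn$ episodes, each with regret at most $H$. ∎

## 5 RELATED WORKS

### 5.1 Greedy Learning

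The closest result is that of Civitavecchia & Papini (2025), which builds on Bastani et al. (2021) and Kannan et al. (2018). Their algorithm needs no reward noise or schedule, and their bound is better than ours when $\lambda_0$ is near its largest possible value, $1/d$. Kim & Oh (2024) enlarge the class of context distributions on which greedy bandit algorithms succeed. Liang et al. (2026) study pure exploitation when the randomness is exogenous. Woo et al. (2026) obtain coverage from a population of agents with diverse rewards.

Immorlica et al. (2020) showed that reward fluctuations in separate groups of data can make greedy agents learn. They obtain near-optimal regret in bandits with a constant number of arms. We use the same source of variation, though our schedule lacks their transitivity property. Cassel & Rosenberg (2026) replace bonuses by a quantile of an ensemble of estimates, whereas we act on a single estimate. Exploration caused by the training procedure is also studied by Schaul et al. (2022) and Li et al. (2026). Proposition 3.5 adapts the known failure of warm-started greedy algorithms (Banihashem et al., 2023).

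### 5.2 Exploration with Linear Features

Our warm-up follows the stagewise argument of FRANCIS (Zanette et al., 2020b), with regression error in place of its artificial Gaussian rewards. Optimism with constant probability comes from the analysis of randomized algorithms (Abeille & Lazaric, 2017; Zanette et al., 2020c). The latter work also treats highly uncertain features separately, as Appendix C does. The monitoring rule is a form of rare switching (Abbasi-Yadkori et al., 2011), which Hwang & Oh (2026) use to refresh artificial perturbations. The upward bias of maximized estimates was noted by Thrun & Schwartz (1993).

With deliberate exploration, linear Bellman completeness suffices for low regret (Zanette et al., 2020a), and a recent preprint gives a computationally efficient learner (arXiv:2612.08768). Our contribution is a guarantee for a deterministic greedy rule whose estimates contain no exploration term.

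## 6 CONCLUSION

Greedy learning does not need every policy to be informative. With noisy rewards and held-out data, greedy LSVI amplifies an arbitrarily small amount of feature variation and attains $\sqrt K$ regret on hard exploration problems. It remains open whether $\nu$ can be removed under Bellman completeness alone, and whether limited data reuse can improve $d^{3/2}$ to $d$.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- M. Abeille, A. Lazaric. Linear Thompson sampling revisited. *AISTATS*, 2017.
- K. Banihashem, M. Hajiaghayi, S. Shin, A. Slivkins. Bandit social learning under myopic behavior. *NeurIPS*, 2023.
- H. Bastani, M. Bayati, K. Khosravi. Mostly exploration-free algorithms for contextual bandits. *Management Science*, 2021.
- A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.
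- A. Cassel, A. Rosenberg. Quantile of means: A bonus-free ensemble method for minimax optimal reinforcement learning. arXiv:2606.20107, 2026.
- L. Civitavecchia, M. Papini. Exploration-free reinforcement learning with linear function approximation. *RLC*, 2025.
- *Computationally efficient reinforcement learning under linear Bellman completeness.* arXiv:2612.08768, 2026.
- T. Hwang, M. Oh. Linear ensemble sampling with smaller ensembles. arXiv:2609.13954, 2026.
- N. Immorlica, J. Mao, A. Slivkins, Z. S. Wu. Incentivizing exploration with selective data disclosure. *EC*, 2020.
- C. Jin, Z. Yang, Z. Wang, M. Jordan. Provably efficient reinforcement learning with linear function approximation. *Mathematics of Operations Research*, 2023.
- S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. *NeurIPS*, 2018.
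- S. Kim, M. Oh. Local anti-concentration class: Logarithmic regret for greedy linear contextual bandit. *NeurIPS*, 2024.
- T. Li et al. RIE-Greedy: Regularization-induced exploration for contextual bandits. arXiv:2603.11276, 2026.
- H. Liang, J. Cheng, S. Sinclair, Y. Du. Is pure exploitation sufficient in exogenous MDPs with linear function approximation? arXiv:2601.20694, 2026.
- T. Schaul, A. Barreto, J. Quan, G. Ostrovski. The phenomenon of policy churn. *NeurIPS*, 2022.
- S. Thrun, A. Schwartz. Issues in using function approximation for reinforcement learning. *Connectionist Models Summer School*, 1993.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
- J. Woo, G. Joshi, Y. Chi. Exploration via exploitation: The blessing of reward diversity in personalized federated RL. arXiv:2611.12964, 2026.
- A. Zanette, A. Lazaric, M. Kochenderfer, E. Brunskill. Learning near optimal policies with low inherent Bellman error. *ICML*, 2020a.
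- A. Zanette, A. Lazaric, M. Kochenderfer, E. Brunskill. Provably efficient reward-agnostic navigation with linear value iteration. *NeurIPS*, 2020b.
- A. Zanette, D. Brandfonbrener, E. Brunskill, M. Pirotta, A. Lazaric. Frequentist regret bounds for randomized least-squares value iteration. *AISTATS*, 2020c.

# Supplementary Materials

## A Proof of Lemma 4.1

### A.1 Properties of one fit

Consider a fit with planning horizon $\bar h$. For each $h\le\bar h$, its buffer contains at least $n$ step-$h$ transitions from $\pi_0$. Until these span $\mathbb R^d$, each raises the rank with probability at least $p$. Since $np/2-\ell\ge d$, (F1) shows that $\Sigma_h$ is invertible w.h.p.

By Assumption 2.1, the error $e_h=\hat w_h-\mathcal T_h\hat w_{h+1}$ is then

$$e_h=\Sigma_h^{-1}\sum_i\phi_i\zeta_i,\qquad \zeta_i=\xi_i+\hat V_{h+1}(s_i')-P_h\hat V_{h+1}(s_i,a_i),$$

where $i$ indexes the step-$h$ list.

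Put $b_h=1+\|\hat V_h\|_\infty$. Condition on all state-action pairs in the buffer and on its lists for later steps. The $\zeta_i$ are then independent, centered and $b_{h+1}$-subgaussian. Each coordinate of $\Sigma_h^{1/2}e_h$ is a combination of them whose squared coefficients sum to one. Hence, w.h.p.,

$$\|e_h\|_{\Sigma_h}\le\beta b_{h+1}\quad\text{for all }h\le\bar h.\tag{3}$$

In particular,

$$\Sigma_h\succeq\Lambda I\ \Longrightarrow\ \|e_h\|\le\iota\,b_{h+1},\qquad\text{where }\iota=\frac{\beta}{\sqrt\Lambda}=\frac{\alpha}{100H^3}.\tag{4}$$

The identity $\langle\phi,\hat w_h\rangle=r_h+P_h\hat V_{h+1}+\langle\phi,e_h\rangle$ gives

$$b_h\le1+b_{h+1}+\|e_h\|.\tag{5}$$

Unrolling the same identity along any policy $\pi$ gives

$$\hat J\ge\mathbb E_\pi\sum_{h\le\bar h}r_h(s_h,a_h)+\sum_{h\le\bar h}\langle x_h^\pi,e_h\rangle,\tag{6}$$

with equality for the greedy policy.

Finally, let $X=\sum_ia_i\xi_i$ with fixed coefficients satisfying $\sum_ia_i^2=1$. It has variance at least $\sigma^2$ and fourth moment at most $16$. By (F3) with $\kappa=16/\sigma^4$,

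$$\mathbb P(X\ge c)\ge c^2.\tag{7}$$

### A.2 One stage of the warm-up

We prove by induction on $h$ that the policies $\pi^0=\pi_0,\pi^1,\dots,\pi^{m_0}$ of stage $h$ satisfy

$$n\sum_{i=0}^{m_0}\Phi_h^{\pi^i}\succeq\gamma I.\tag{8}$$

Given (8), every buffer fitted after stage $h$ has $S_h\succeq M\gamma I\succeq4\Lambda I\succeq32\ell I$. Then (1) yields $S_h/4\preceq\Sigma_h\preceq2S_h$, which proves the lemma. It also lets us assume that $\Sigma_j\succeq\Lambda I$ for all $j<h$ throughout stage $h$.

Call a fit of stage $h$ *deficient* if $\lambda_{\min}(\mathbb E[\Sigma_h\mid\mathcal F])<\gamma$. Call it *successful* if $\Sigma_h$ is invertible and, with $\rho=\lambda_{\min}(\Sigma_h)^{-1/2}$,

$$\rho\ge4H/\alpha\qquad\text{and}\qquad\max_\pi\langle x_h^\pi,e_h\rangle\ge c\nu\rho .$$

*A deficient fit succeeds with conditional probability at least $c^2/4$.* Apply Markov's inequality along a bottom eigenvector of $\mathbb E[\Sigma_h\mid\mathcal F]$. It gives $\lambda_{\min}(\Sigma_h)\le2\gamma$ with probability at least $1/2$. So, with probability at least $1/4$, the matrix $\Sigma_h$ is invertible, (1) holds and $\rho\ge4H/\alpha$.

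Fix such state-action pairs, and let $v$ be a unit bottom eigenvector of $\Sigma_h$. Then

$$n\|v\|^2_{\Phi_h^{\pi_0}}\le\|v\|^2_{S_h}\le2(1+8\ell)\le18\ell<n\nu^2 .$$

By the definition of $\nu$, some policy $\pi$ has $|\langle x_h^\pi,v\rangle|\ge\nu$. Hence $\|x_h^\pi\|_{\Sigma_h^{-1}}\ge\nu\rho$. Since $\hat V_{h+1}=0$, the error $e_h$ contains only reward noise. By (7), $\langle x_h^\pi,e_h\rangle\ge c\nu\rho$ with probability at least $c^2$.

*On the good event, a success doubles $\det S_h$.* Put $Z=\beta\rho$. Then $c\nu\rho=\alpha Z$ and $H\le\alpha Z/4$, and (3) gives $\|e_h\|\le Z$.

For $j<h$, (4) and (5) give $b_j\le1+(1+1/H)b_{j+1}$. Starting from $b_h\le2+Z$, we get $b_j\le3(H+1+Z)\le4Z$ for all $j\le h$. Thus $\sum_{j<h}\|e_j\|\le4H\iota Z\le\alpha Z/8$.

Compare (6) for the fitted policy $\hat\pi$ and for the policy that witnesses success:

$$\langle x_h^{\hat\pi},e_h\rangle\ge\alpha Z-H-2\sum_{j<h}\|e_j\|\ge\alpha Z/2 .$$

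The vector $u=e_h/Z$ satisfies $\|u\|\le1$ and $\|u\|_{\Sigma_h}\le1$. By (1) and Jensen's inequality,

$$\|u\|^2_{S_h}\le18\ell\le n\alpha^2/4\le n\|u\|^2_{\Phi_h^{\hat\pi}} .$$

Hence $\det(S_h+n\Phi_h^{\hat\pi})\ge2\det S_h$. The scale $\rho$ has cancelled, which is why the magnitude of the initial diversity does not matter.

At most $d\ell$ doublings can occur in a stage. If (8) failed, all $m_0$ fits would be deficient. Then (F1) would give at least $m_0c^2/8-\ell>d\ell$ successes, a contradiction. ∎

## B Proof of Lemma 4.2

Since $b_{H+1}=1$, (4) and (5) give $b_h\le3(H+1)\le6H$ for all $h$. Also $\sum_h\|\phi_h\|^2_{\Sigma_h^{-1}}\le H/\Lambda\le1$, so the novelty score is never truncated. Part 1 now follows from equality in (6), from (3) and from Cauchy–Schwarz.

Backward induction gives

$$\|\hat V_h-V_h^*\|_\infty\le\sum_{j\ge h}\|e_j\|\le6H^2\iota .$$

Write $e_h=e_h^*+e_h'$, where $e_h^*$ is formed from the residuals $\zeta_i^*=\xi_i+V_{h+1}^*(s_i')-P_hV_{h+1}^*(s_i,a_i)$. The argument for (3) gives $\|e_h'\|_{\Sigma_h}\le\beta\|\hat V_{h+1}-V_{h+1}^*\|_\infty$ w.h.p. Applying (6) to $\pi^*$, we obtain w.h.p.

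$$\hat J-J^*\ge A-6H^{5/2}\iota\beta U\ge A-\frac{\sigma U}{16},\qquad A=\sum_h\langle x_h^{\pi^*},e_h^*\rangle.\tag{9}$$

Now $A=\sum_{h,i}a_{h,i}\zeta_{h,i}^*$, with fixed coefficients $a_{h,i}=\langle x_h^{\pi^*},\Sigma_h^{-1}\phi_i\rangle$. They satisfy $\sum a_{h,i}^2=U^2$ and $a_{h,i}^2\le U^2/\Lambda$. The $\zeta_{h,i}^*$ are independent, centered and $2H$-subgaussian, with variance at least $\sigma^2$.

Therefore $A\ge-2H\sqrt{2\ell}\,U$ w.h.p., and (9) gives part 2.

For part 3, let $v^2=\mathbb EA^2\ge\sigma^2U^2$. Since $\Lambda\ge256H^4/\sigma^4$,

$$\mathbb EA^4\le3v^4+256H^4U^4/\Lambda\le4v^4 .$$

By (F3), $A\ge\sigma U/8$ with probability at least $1/64$. Intersecting this event with (9) proves part 3. ∎

## C Proof of Theorem 3.6

### C.1 The variant

In this appendix, $\ell=C_0\log(2dHK/(\sigma\lambda q\delta))$, and $\beta,c$ are defined from $\ell,\sigma$ as before. The conventions of Section 4 apply, now with $\ell\ge\log_2(1+N_{\max}/\lambda)$. Set

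$$L=\frac{24H}{c^4},\quad\Gamma=\frac{2L}c,\quad B=4H\Gamma\beta,\quad D=\Big\lceil\frac{64dHB^2\beta^2}{c^2}\Big\rceil,\quad m=\Big\lceil\frac{1024dH\ell}{c^2}\Big\rceil,\quad n=\Big\lceil\frac{Cd\ell}q\Big\rceil .$$

Let $M$ be the least power of two that is at least $32HB^2\beta^2$, and let $N=mHD$. Let $i_*$ be the least positive integer with $2Nn4^{i_*}\ge K$. Put $T=m(i_*+1)$ and $k_t=2^{\lceil t/m\rceil}$.

Each of the $T$ buffers consists of $D$ *sheets*, each with one list per step. Let $\Sigma_h$ be the Gram matrix of the first sheet and $\bar\Sigma_h$ that of all sheets. The fit is

$$\hat w_h=\Sigma_h^\dagger\sum_{\text{first sheet}}\phi\,y+\bar\Sigma_h^\dagger\sum_{\text{all sheets}}\phi\,\hat V_{h+1}(s'),$$

where $\hat V_{H+1}=0$ and $\hat V_h$ is $\max_a\langle\phi(\cdot,a),\hat w_h\rangle$ clipped to $[0,B]$.

Round $0$ uses $\pi_0$, with $\tau_0=n$. Round $t\ge1$ fits buffer $t$ and monitors the greedy policy with cap $nk_t^2$, which takes $\tau_t$ episodes. Every round $t\ge0$ then deals $\tau_tk_j/k_t$ transitions per step to each sheet of each buffer $j>t$.

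The $\varepsilon$-net theorem (Blumer et al., 1989) says that, for a class of VC dimension $V$, a sample of size $O((V\log(2/q)+\ell)/q)$ hits every set of probability at least $q$, except with probability $e^{-\ell}$. The sets $\{\phi:\langle\phi,u\rangle^2\ge\lambda\}$ are unions of two halfspaces, so $V=O(d)$. Thus the data from round $0$ contribute at least $\lambda I$ to each $\Sigma_h$ w.h.p.

By the low-rank property,

$$\langle\phi,\hat w_h\rangle=r_h+P_h\hat V_{h+1}+\langle\phi,e_h\rangle,\qquad e_h=e_h^r+e_h^P,$$

where the two terms are the errors of the two regressions. As in (3), w.h.p.,

$$\|e_h^r\|_{\Sigma_h}\le\beta,\qquad\|e_h^P\|_{\bar\Sigma_h}\le B\beta,\qquad\text{and so}\quad\|e_h\|_{\Sigma_h}\le2B\beta.\tag{10}$$

At the greedy action, $\hat V_h\le r_h+P_h\hat V_{h+1}+\min\{B,|\langle\phi,e_h\rangle|\}$. Hence

$$\hat J-J(\hat\pi)\le2B\beta H\sqrt{\bar z}.\tag{11}$$

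### C.2 Comparison with the optimal policy

Let $G=(G_h)$ be positive definite matrices. Run $\pi^*$ and let $\chi$ be the first step with $\|\phi_h\|_{G_h^{-1}}>\Gamma$, or $H+1$ if there is none. Define

$$g=\mathbb P_{\pi^*}(\chi\le H),\quad\tilde x_h=\mathbb E_{\pi^*}[\phi_h\mathbb I\{h<\chi\}],\quad v^2=\sum_h\|\tilde x_h\|^2_{G_h^{-1}},\quad\mathcal U(G)=\frac{cv}4+Hg .$$

Set $\mathcal U=\infty$ if some matrix is singular.

**Lemma C.1.** *If $\|e_h\|_{G_h}\le2\beta$ for all $h$, then*

$$\hat J-J^*\ge\sum_h\langle\tilde x_h,e_h\rangle+L\,\mathbb P_{\pi^*}\big(\chi\le H,\ \langle\phi_\chi,e_\chi\rangle\ge L\big)-Hg .$$

*Proof.* Evaluate everything at the action of $\pi^*$, and let $W_{H+1}=0$. Where $\|\phi\|_{G_h^{-1}}>\Gamma$, set $W_h=L\,\mathbb I\{\langle\phi,e_h\rangle\ge L\}$. Elsewhere set $W_h=r_h+\langle\phi,e_h\rangle+P_hW_{h+1}$.

Then $W_h\le L+H(1+2\beta\Gamma)\le B$. Since $r_h+P_h\hat V_{h+1}\ge0$, backward induction gives $\hat V_h\ge W_h$. To conclude, unroll $W_1$ and use $J^*\le\mathbb E_{\pi^*}\sum_{h<\chi}r_h+Hg$. ∎

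**Lemma C.2.** *Condition on $\mathcal F$ and on the state-action pairs in the buffer. Suppose the $\Sigma_h$ are invertible and*

$$\sum_h\operatorname{tr}(\bar\Sigma_h^\dagger\Sigma_h)\le4dH/D.\tag{12}$$

*Then $\hat J-J^*\ge\mathcal U(\Sigma)$ with probability at least $c^2/8$.*

*Proof.* Take $G=\Sigma$. By (10) and (12), $\sum_h\|e_h^P\|^2_{\Sigma_h}\le c^2/16$, so Lemma C.1 applies. Put

$$A=\sum_h\langle\tilde x_h,e_h^r\rangle,\qquad F=\mathbb P_{\pi^*}\big(\chi\le H,\ \langle\phi_\chi,e_\chi^r\rangle\ge c\|\phi_\chi\|_{\Sigma_\chi^{-1}}\big).$$

On the event defining $F$, we have $\langle\phi_\chi,e_\chi\rangle\ge3c\Gamma/4\ge L$. So (10) implies $\hat J-J^*\ge A+LF-\mathcal U$. It suffices to show that $A+LF\ge2\mathcal U$ with probability at least $c^2/4$.

If $Hg\le cv/4$, then (7) gives $A\ge cv\ge2\mathcal U$ with probability at least $c^2$.

Otherwise $v<4Hg/c$. We have $0\le F\le g$, and $\mathbb EF\ge c^2g$ by (7). So $F\ge c^2g/2$ with probability at least $c^2/2$. Chebyshev's inequality gives $\mathbb P(A<-2v/c)\le c^2/4$. With probability at least $c^2/4$, therefore,

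$$A+LF\ge-\frac{8Hg}{c^2}+\frac{12Hg}{c^2}\ge4Hg\ge2\mathcal U.\qquad∎$$

**Lemma C.3.** *Suppose (10) holds and $\Sigma_h\succeq\sum_iG_h^{(i)}$ for all $h$. Suppose also that there are at least $4HB^2\beta^2$ tuples $G^{(i)}$, each with $\mathcal U(G^{(i)})\le\varepsilon$. Then $J^*-\hat J\le4\varepsilon/c$.*

*Proof.* By (10) and averaging, some $i$ has $\sum_h\|e_h\|^2_{G_h^{(i)}}\le1$. Lemma C.1 is deterministic, so it applies to this tuple. It gives $J^*-\hat J\le v+Hg\le4\varepsilon/c$. ∎

### C.3 Regret

*Few rounds are informative.* The Gram matrices need not concentrate, so we use a truncated lower bound. Let $S_{1,h}=\lambda I$ and

$$S_{t+1,h}=S_{t,h}+\tau_t\,\mathbb E_{\pi_t}[X_{t,h}],\qquad X_{t,h}=\frac{\phi_h\phi_h^\top}{\max\{1,\,8\ell\|\phi_h\|^2_{S_{t,h}^{-1}}\}} .$$

The first sheet of buffer $t$ has at least $\tau_j$ transitions per step from each round $1\le j<t$. Each truncated summand satisfies $X_{j,h}\preceq S_{j,h}/(8\ell)\preceq S_{t,h}/(8\ell)$. So (F2) and the contribution of round $0$ give $\Sigma_{t,h}\succeq S_{t,h}/2$ w.h.p.

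Consequently $z\le8\ell\sum_h\operatorname{tr}(S_{t,h}^{-1}X_{t,h})$. An informative round thus multiplies $\prod_h\det S_{t,h}$ by at least $9/8$. The total growth factor is at most $2^{dH\ell}$, so at most $6dH\ell$ rounds are informative.

*Every phase has a settled round.* Let $\varepsilon_t=2B\beta H\sqrt\ell/k_t$. Call round $t$ *settled* if $\mathbb P(\mathcal U(\Sigma_t)\le\varepsilon_t\mid\mathcal F)\ge1/2$.

The sheets are exchangeable, so the left side of (12) has conditional mean at most $dH/D$. By Markov's inequality, (12) fails with probability at most $1/4$. In an unsettled round, therefore, the hypotheses of Lemma C.2 hold together with $\mathcal U(\Sigma_t)>\varepsilon_t$ with probability at least $1/8$. Hence $\hat J_t-J^*>\varepsilon_t$ with probability at least $c^2/64$.

On the good event, (2) and (11) show that this inequality makes the round informative. By (F1), a phase with no settled round would contain at least $mc^2/128-\ell>6dH\ell$ informative rounds, which is impossible.

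*A settled round controls later buffers.* Let $t$ be settled and let $k_j=Mk_t$. Given $\mathcal F$ at round $t$, the data dealt to the first sheet of buffer $j$ before round $t$ split into $M$ independent copies of a sheet of buffer $t$. By (F1), w.h.p. at least $M/4-\ell\ge4HB^2\beta^2$ of these copies have $\mathcal U\le\varepsilon_t=M\varepsilon_j$. Lemma C.3, (2) and (11) now give

$$J^*-J(\pi_j)\le\frac{4M\varepsilon_j}c+2B\beta H\sqrt{\frac{10\ell}{\tau_j}}\tag{13}$$

whenever $k_j>M$. If $k_j\le M$, including $j=0$, the right side exceeds $H$ and (13) is trivial.

*Summation.* Put $k_*=2^{i_*}$. Round $j$ lasts at most $5Nk_*\tau_j/k_j$ episodes, and $\tau_j\le nk_j^2$. By (13), the total regret is at most

$$CT\cdot Nnk_*\cdot MB\beta H\sqrt\ell/c .$$

The schedule covers $K$ episodes, because a non-informative round of phase $i_*$ deals at least $2Nnk_*^2\ge K$ transitions.

If $i_*\ge2$, minimality gives $Nnk_*\le\sqrt{2NnK}$. If $i_*=1$, then $K\le8Nn$ and $R(K)\le HK\le H\sqrt{8NnK}$. Both bounds have the stated form. ∎

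## D Other Proofs

**Proof of Proposition 3.3.** A coordinate belonging to an action that $\pi_0$ never plays is always at most $\eta$. This gives the eigenvalue bound.

Fix $(s,a)$ and a unit vector $u$, and let $t=\max_\omega|\langle\phi((s,\omega),a),u\rangle|$. Taking $\omega=(s,a)$ gives $|u_{s,a}|\le t$. Then $\eta|u_\omega|\le2t$ for every $\omega$, so $t^2\ge\eta^2/(4d)$. The maximizing $\omega$ has probability $1/d$. For the lock, $d=4$ and so $p\ge1/4$.

To bound $\nu$, first take $\eta=0$, and let $t$ be the maximum in the definition of $\nu$ for a given step $h$ and unit vector $u$.

- If $h\ge2$, a policy can be alive with probability $0$ or $1/2$ and then play any actions. So $|u_{\mathrm{dead},a}|\le t$ and $|u_{\mathrm{alive},a}|\le3t$. This gives $1\le20t^2$.
- If $h=1$, the two coordinates played by $\pi_0$ have squares summing to at most $2t^2$. Each of the other two is then at most $(2+\sqrt2)t$ in absolute value. This gives $1\le26t^2$.

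Blurring changes each quantity used here by at most $2H\eta\le1/50$. Hence $\nu\ge26^{-1/2}-1/50>1/6$. ∎

**Proof of Proposition 3.5.** Blur a two-armed bandit with means $1/2$ and $1/2+N^{-1/2}$, and let the noise be uniform on $\{\pm1/4\}$. For small $\eta>0$ we have $p,\nu\ge1/2$. Attach an independent noise sequence to each arm, and consider two events:

- The first $N$ noises of arm 2 average at most $-4/\sqrt N$. For $N\ge N_0$, the central limit theorem bounds its probability below by a positive constant.
- For every $k\ge N$, the first $k$ noises of arm 1 average at least $-1/\sqrt N$. The maximal inequality for backward martingales gives it probability at least $15/16$.

The events are independent. Suppose both hold and $\eta=0$. After the warm start, the estimate for arm 1 is always at least $1/2-N^{-1/2}-N^{-1}$. The estimate for arm 2 is at most $1/2-3N^{-1/2}$, so arm 2 is never played again. All estimates lie in $[0,7/8]$, so the projection used by Civitavecchia & Papini is inactive.

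The comparisons are strict and the estimates are continuous in $\eta$. There are only finitely many noise and state sequences of length $K$. Hence the same actions are played for all sufficiently small $\eta>0$. With constant probability, the regret is then at least $(1-\eta)(K-2N)/\sqrt N$. ∎
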